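\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\xb}{\bar{\bm{x}}}
\newcommand{\y}{\bm{y}}
\newcommand{\ub}{\bm{u}}
\newcommand{\vb}{\bm{v}}
\newcommand{\ab}{\bm{a}}
\newcommand{\db}{\bm{d}}
\newcommand{\eb}{\bm{e}}
\newcommand{\sv}{\bm{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Best}{\mathrm{Best}}
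\newcommand{\Worst}{\mathrm{Worst}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}

\title{Positive versus Negative Samples: Query Complexities of Rank-Based Zeroth-order Algorithms on Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-based zeroth-order (ZO) algorithm can move toward its best (``positive'') samples or away from its worst (``negative'') ones. On a linear function the two choices are mirror images. We ask whether they are equally powerful on convex functions, and we prove that they are not.

Let $n=(GR/\varepsilon)^2$, where $G$ is the Lipschitz constant, $R$ the initial distance to a minimizer and $\varepsilon$ the accuracy, and let the dimension be $d\ge n$. If the oracle reports the worst of $N\ge n$ points, the optimal number of calls is $\Theta(n+nd/\log N)$, even when the exact value of that point is also reported. On maxima of $m$ affine functions with $n\le m\le\mathrm{poly}(n)$, it is $\widetilde\Theta(n+n^2/\log N)$. On the latter class, a simple algorithm that learns only which of $N$ Gaussian samples is the best needs $\widetilde\cO(1+n^2/\log^2N)$ calls. Tildes hide powers of $\log n$ only. The analysis also offers an explanation of the log weights used in CMA-ES.
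\end{abstract}

\section{Introduction}

Many zeroth-order methods draw a population of candidate points and use nothing but the order of their function values. CMA-ES \citep{hansen2001} and natural evolution strategies \citep{wierstra2014} are the best known examples, and the same feedback arises when a person picks among several options \citep{tang2024}. These methods differ in which end of the ranking they trust. CMA-ES moves its mean using the best samples only, while natural evolution strategies also step away from the worst ones.

Existing theory treats the two ends alike. On the high-dimensional sphere model, the optimal weights are expected normal order statistics, which are antisymmetric \citep{arnold2006}. \citet{ye2025} studies an algorithm that gives positive weights to the best quarter of $N$ Gaussian samples and negative weights to the worst quarter. He argues that the negative samples double the speed on smooth functions, and conjectures that log weights succeed because they approximate normal order statistics.\footnote{We use the algorithmic template of that paper but none of its estimates. Its step size involves the gradient and function values, and its order-statistic lemmas apply the Chernoff bound in the reverse direction.} In both analyses the ranking is essentially that of a linear function, so the symmetry is built in.

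The known gain from picking one winner out of $N$ is logarithmic. \citet{saha2024} show that such feedback saves a factor $\min\{\log N,d\}$ over pairwise comparisons on smooth convex functions, and that this is optimal on well-conditioned ones; see also \citet{fournier2011}. Pairwise comparisons themselves now attain accelerated rates \citep{richtarik2026,lobanov2026}. For nonsmooth convex functions, \citet{kerger2026} proves a nearly quadratic lower bound for deterministic value-based algorithms, and \citet{zhang2026} prove the bound $\widetilde\Omega(d\min\{d,\varepsilon^{-2}\})$ for randomized ones. These two bounds count individual evaluations, so they lose a factor $N$ against an oracle that inspects $N$ points per call.

We ask a question that appears to be new: \emph{can negative samples alone do what positive samples alone can do?} With $n=(GR/\varepsilon)^2$ as in the abstract, our contributions are the following.
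\begin{itemize}
\item We show that positive samples break the $\log N$ law. The best of $N$ Gaussian samples minimizes a maximum of $m$ affine functions in $\cO(1+(n\log(2m)/\log N)^2)$ calls, in every dimension. To our knowledge, this is the first speed-up of order $\log^2N$ from winner feedback.
\item We show that negative samples obey the $\log N$ law. For $n\le\min\{d,N\}$, the worst of $N$ points minimizes Lipschitz convex functions in $\Theta(n+nd/\log N)$ calls. Already $n$ affine pieces force $\Omega(n+n^2/\log N)$ calls. The lower bounds allow arbitrary query points, randomization and exact values.
\item We trace the asymmetry to one sign in a consequence of Ehrhard's inequality. For general weights, the resulting progress bound is a normal-score term plus a term that behaves like the log weights.
\end{itemize}

\section{Notation and Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure on $\RR^d$. The standard normal density and distribution function are $\phi$ and $\Phi$. Logarithms are natural, and $\cO,\Omega,\Theta$ hide absolute constants. The problem is $\min_{\x\in\RR^d}f(\x)$, started from a given point $\x_0$.

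\begin{assumption}\label{ass:lip}
The function $f$ is convex and $G$-Lipschitz, and it has a minimizer $\x^*$ with $\norm{\x_0-\x^*}\le R$.
\end{assumption}

\begin{assumption}\label{ass:pl}
The function has the form $f(\x)=\max_{i\le m}(\dotprod{\ab_i,\x}+c_i)$ with $\norm{\ab_i}\le G$.
\end{assumption}

Assumption~\ref{ass:pl} covers linear feasibility and $\ell_\infty$ regression. The algorithm knows $G$, $R$ and $m$, but not the pieces. A point $\x$ is $\varepsilon$-suboptimal if $f(\x)\le f(\x^*)+\varepsilon$. Throughout,
\[
n:=(GR/\varepsilon)^2\ge1.
\]

Each of our two oracles accepts a list of at most $N$ points. The oracle $\Best_k$ reports the indices of the $k$ smallest function values, smallest first. The oracle $\Worst_k$ reports those of the $k$ largest, largest first. A list with fewer than $k$ points is reported in full, and ties go to the smaller index. \emph{Query complexity means the number of oracle calls.} We ask for success probability $2/3$. Since both oracles can compare two points, $\cO(\log\frac1\delta)$ repetitions raise it to $1-\delta$.

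For the upper bounds we assume $N\ge2k$ and put
\begin{equation}\label{eq:b}
b:=\sum_{i=k+1}^N\frac1i,\qquad\text{so that}\qquad b\ge\frac12\quad\text{and}\quad\frac12\log\frac Nk\le b\le\log\frac Nk.
\end{equation}

\section{Algorithm Description}

\begin{algorithm}[t]
\caption{Rank-Based ZO Algorithm with Positive or Negative Samples}
\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\x_0$, radius $\alpha$, step size $\eta$, sizes $N$ and $k$, and a mode. Set $\y_0=\x_0$.
\FOR{$t=0,1,\dots,T-1$}
\STATE Draw independent $\ub_1,\dots,\ub_N\sim\cN(0,\bm I_d)$ and form the samples $\x_t+\alpha\ub_i$.
\STATE \emph{Positive mode:} call $\Best_k$, set $\db_t=\frac1k\sum_{i\le k}\ub_{(i)}$, and let $\y$ be the best sample.
\STATE \emph{Negative mode:} call $\Worst_k$, set $\db_t=-\frac1k\sum_{i>N-k}\ub_{(i)}$, and let $\y$ be any unreported sample.
\STATE Set $\x_{t+1}=\x_t+\eta\db_t$.
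\STATE With one more call to the same oracle, let $\y_{t+1}$ be the better of $\y_t$ and $\y$.
\ENDFOR
\STATE {\bf Output:} $\y_T$.
\end{algorithmic}
\end{algorithm}

We index the samples of one iteration so that $f(\x_t+\alpha\ub_{(1)})\le\dots\le f(\x_t+\alpha\ub_{(N)})$. The two modes of Algorithm~\ref{alg:main} are the two halves of the direction of \citet{ye2025}, with equal weights and with $k$ in place of $N/4$. The radius and the step size are fixed in advance, so the algorithm uses ranks only.

The positive mode will be run with a radius so large that the population sees many pieces of $f$, while the step size may be much smaller. This is the idea of rescaled mutations \citep{beyer1998}. At such a radius $f$ is far from linear, and our analysis makes no Taylor expansion.

\section{Convergence Analysis and Query Complexities}

We first describe the law of the reported samples and bound the progress of one iteration. We then bound what any algorithm can learn from negative samples. The main theorems follow from these two parts.

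\subsection{Events}

In this subsection and the next, $f:\RR^d\to\RR$ is any convex function. We fix a reference point $\xb$, a target level $\ell>\inf f$ and a number $h$ such that
\begin{equation}\label{eq:target}
\Pr\big(f(\xb+\alpha\ub)\le\ell\big)\ge\Phi(h),\qquad\ub\sim\cN(0,\bm I_d).
\end{equation}
All statements about iteration $t$ are conditional on the earlier iterations. Define
\[
\cE_t:=\begin{cases}\{f(\x_t+\alpha\ub_{(k+1)})\le\ell\}&\text{in the positive mode},\\ \{f(\x_t+\alpha\ub_{(N-k)})\le\ell\}&\text{in the negative mode}.\end{cases}
\]
If $\cE_t$ occurs for some $t<T$, then $f(\y_T)\le\ell$.

\begin{lemma}\label{lem:law}
Let $1\le k<N$. There are independent uniform variables $U_1,\dots,U_N$ on $(0,1)$ with the following properties. Put $p=U_{(k+1)}$ in the positive mode and $p=1-U_{(N-k)}$ in the negative mode. Then $p$ determines $\cE_t$ almost surely. Given $p$, and outside $\cE_t$, the set of reported vectors consists of $k$ independent draws from $\gamma$ conditioned on a set $B$ with $\gamma(B)=p$. Here $B=K$ in the positive mode and $B=K^c$ in the negative mode, where $K=\{\ub:f(\x_t+\alpha\ub)\le\ell'\}$ for some $\ell'>\ell$.
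\end{lemma}
\begin{proof}
Let $\Psi$ be the distribution function of $f_i:=f(\x_t+\alpha\ub_i)$. For $\ell'\ge\ell>\inf f$, the set $\{f=\ell'\}$ lies in the boundary of a convex set and is therefore null. Hence $\Psi$ is continuous on $[\ell,\infty)$.

Set $U_i=\Psi(f_i)$ if $f_i>\ell$. Otherwise draw $U_i$ uniformly from $(0,\Psi(\ell))$. The pairs $(\ub_i,U_i)$ are i.i.d.\ and $U_i$ is uniform. Almost surely, $f_i>\ell$ exactly when $U_i>\Psi(\ell)$, and these samples are ordered in the same way by $f_i$ and by $U_i$. Thus $p$ determines $\cE_t$.

Given an order statistic $U_{(j)}=v$, the pairs below it are independent draws conditioned on $U<v$, and those above it are independent draws conditioned on $U>v$. For $v>\Psi(\ell)$, choose $\ell'>\ell$ with $\Psi(\ell')=v$. Then $\{U<v\}=\{\ub\in K\}$ up to a null set.
\end{proof}

The variable $p$ has the same law in both modes. We will use three functions of it:
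\[
\xi:=\log\frac1p,\qquad z:=-\Phi^{-1}(p),\qquad\lambda:=\frac{\phi(z)}p.
\]
For $N\gg k$, one should think of $\xi\approx b$ and $z\approx\lambda\approx\sqrt{2b}$.

\begin{lemma}\label{lem:mom}
We have
\begin{equation}\label{eq:pt}
\lambda^2\le2\xi,\qquad\lambda|z|\le2\xi+\tfrac12,\qquad\lambda(2+z)\ge\xi-\tfrac18.
\end{equation}
If $N\ge2k$, then also $\EE\xi=b$, $\EE\xi^2\le2b^2$ and $\EE\lambda\ge\sqrt b/128$.
\end{lemma}
\begin{proof}
For a standard normal $Z$ we have $\lambda=\EE[Z\mid Z>z]\ge z$, and Lemma~\ref{lem:cond} gives $\lambda^2\le2\xi$. So $\lambda z\le2\xi$ for $z\ge0$. For $z<0$ we have $\lambda|z|\le2|z|\phi(z)\le\frac12$. Concavity of $\log\Phi$ gives $\log\Phi(2)\le\log\Phi(-z)+\lambda(2+z)$, and $\log\Phi(2)\ge-\frac18$. This proves Eq.~\eqref{eq:pt}.

By R\'enyi's representation of exponential order statistics, $\xi$ is distributed as $\sum_{i=k+1}^NE_i/i$ with independent standard exponentials $E_i$. Its mean is $b$ and its variance is at most $b^2$. The Paley--Zygmund inequality now gives $\Pr(\xi\ge b/2)\ge\frac18$. On that event $\xi\ge\frac14$. Since $z\le\sqrt{2\xi}$, Eq.~\eqref{eq:pt} then yields
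\[
\lambda\ge\frac{\xi-1/8}{2+\sqrt{2\xi}}\ge\frac{\xi/2}{(4+\sqrt2)\sqrt\xi}\ge\frac{\sqrt b}{16}.\qedhere
\]
\end{proof}

\subsection{Descent Analysis}

The next lemma is the source of the asymmetry.

\begin{lemma}\label{lem:dir}
Let $1\le k<N$. Outside $\cE_t$, we have $\EE[\norm{\db_t}^2\mid p]\le2d/k+6\xi$ and
\begin{equation}\label{eq:dir}
\EE\big[\dotprod{\db_t,\xb-\x_t}\mid p\big]\ge\begin{cases}\alpha\lambda(h+z)&\text{in the positive mode},\\ \alpha\lambda(h-z)&\text{in the negative mode}.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:law} and~\ref{lem:cond},
\[
\EE[\norm{\db_t}^2\mid p]\le\norm{\EE[\ub\mid B]}^2+\frac1k\EE[\norm{\ub}^2\mid B]\le2\xi+\frac{2d+4\xi}k.
\]

Let $\bm g=\int_K\ub\,d\gamma$. Since $\int_{K^c}\ub\,d\gamma=-\bm g$, we have $\EE[\db_t\mid p]=\bm g/p$ in both modes. Define $H(\vb)=\Phi^{-1}(\gamma(K-\vb))$. As $K$ is convex,
\[
(1-\theta)(K-\vb)+\theta(K-\vb')=K-\big((1-\theta)\vb+\theta\vb'\big)\qquad(0\le\theta\le1),
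\]
so $H$ is concave by Lemma~\ref{lem:ehr}. Differentiating the Gaussian density gives $\nabla H(0)=\bm g/\phi(H(0))$.

Take $\vb=(\xb-\x_t)/\alpha$. Then $\gamma(K-\vb)=\Pr(f(\xb+\alpha\ub)\le\ell')$, so $H(\vb)\ge h$ by Eq.~\eqref{eq:target}. The tangent inequality $H(\vb)\le H(0)+\dotprod{\nabla H(0),\vb}$ therefore gives
\[
\dotprod{\bm g,\xb-\x_t}\ge\alpha\,\phi(H(0))\,\big(h-H(0)\big).
\]
Finally, $H(0)=-z$ in the positive mode and $H(0)=z$ in the negative mode.
\end{proof}

We consider two regimes, each with its own progress rate $\rho$:
\begin{align}
&\text{positive mode and }h\ge2:&\rho&:=\tfrac34\,\alpha b;\label{eq:large}\\
&\text{either mode and }h\ge768\sqrt b:&\rho&:=\tfrac1{256}\,\alpha h\sqrt b.\label{eq:small}
\end{align}
In both we set $V:=2d/k+6b$ and $\eta:=\rho/(2V)$.

\begin{lemma}\label{lem:step}
Let $N\ge2k$. In regime~\eqref{eq:large} or~\eqref{eq:small},
\[
\EE\big[\one_{\cE_t^c}\norm{\x_{t+1}-\xb}^2\big]\le\norm{\x_t-\xb}^2-\frac{\rho^2}{4V}\big(1-2^{18}\Pr(\cE_t)\big).
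\]
\end{lemma}
\begin{proof}
Put $Y=\alpha(\xi-\frac18)$ in regime~\eqref{eq:large} and $Y=\alpha(h\lambda-2\xi-\frac12)$ in regime~\eqref{eq:small}. By Eq.~\eqref{eq:pt}, the right-hand side of Eq.~\eqref{eq:dir} is at least $Y$. Write $Y_+=\max\{Y,0\}$. By Lemma~\ref{lem:mom} and $b\ge\frac12$, the two regimes satisfy, respectively,
\begin{align*}
\EE Y&=\alpha(b-\tfrac18)\ge\rho,&\EE Y_+^2&\le2\alpha^2b^2\le4\rho^2,\\
\EE Y&\ge\alpha(h\sqrt b/128-3b)\ge\rho,&\EE Y_+^2&\le2\alpha^2h^2b=2^{17}\rho^2.
\end{align*}
In either case, the Cauchy--Schwarz inequality and $\sqrt s\le(1+s)/2$ give
\[
\EE[\one_{\cE_t^c}Y]\ge\rho-\rho\sqrt{2^{17}\Pr(\cE_t)}\ge\frac\rho2\big(1-2^{17}\Pr(\cE_t)\big).
\]
Expanding the square and applying Lemma~\ref{lem:dir}, we obtain
\[
\EE\big[\one_{\cE_t^c}\norm{\x_{t+1}-\xb}^2\big]\le\norm{\x_t-\xb}^2-\eta\rho\big(1-2^{17}\Pr(\cE_t)\big)+\eta^2V.
\]
Substituting $\eta=\rho/(2V)$ completes the proof.
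\end{proof}

\subsection{Information in Negative Samples}

We turn to arbitrary algorithms. Let $r\ge2$ and $D\ge100r$, and let $\ab_1,\dots,\ab_r\sim\cN(0,\bm I_D)$ be independent. With $\tau=1/(2\sqrt r)$, define on $\RR^D$
\begin{equation}\label{eq:hard}
F(\x):=\max_{0\le i\le r}F_i(\x),\qquad F_i(\x):=\frac{\dotprod{\ab_i,\x}}{\sqrt D}\quad(i\ge1).
\end{equation}
The deterministic piece $F_0$ keeps good points near the origin. We use one of two choices:
\begin{equation}\label{eq:F0}
F_0(\x)=\norm{\x}-1-\tau,\qquad\text{or}\qquad F_0(\x)=\norm{\x}_\infty-\frac1{\sqrt D}-\tau\ \text{ with }D=100r.
\end{equation}

Three ingredients below are due to \citet{zhang2026}, who treat $N=1$: the random maximum of linear functions, the disclosure of the active piece, and the use of the posterior mean of $\sum_i\ab_i$ to measure progress. We replace their one-step estimates for log-concave posteriors by an orthogonality identity and a counting argument, so that $N$ enters only through $\log N$. The identity is in the spirit of the decision-tree inequality of \citet{odonnell2007}.

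\begin{lemma}\label{lem:inst}
With probability at least $1-e^{-D/60}-re^{-D/2}$, all pieces of $F$ are $2$-Lipschitz and $\min F\le-\tau$. In that case, every $\x$ with $F(\x)\le\min F+\tau/2$ satisfies
\[
\norm{\x}\le6\qquad\text{and}\qquad\Big\langle\sum_{i=1}^r\ab_i,\x\Big\rangle\le-\frac{\sqrt{rD}}4.
\]
\end{lemma}
\begin{proof}
Let $A$ be the matrix with columns $\ab_i$. The quantity $\min_{\norm{\bm w}=1}\norm{A\bm w}_1$ is $\sqrt D$-Lipschitz in $A$. By Lemma~\ref{lem:gordon} its mean is at least $0.69D$. Lemma~\ref{lem:conc} shows that, with the stated probability, it is at least $D/2$ and all $\norm{\ab_i}\le2\sqrt D$.

A probability vector $\bm w\in\RR^r$ has $\norm{\bm w}\ge1/\sqrt r$. The minimax theorem thus gives
\[
\min_{\norm{\x}_\infty\le1/\sqrt D}\ \max_{i\ge1}F_i(\x)=-\frac1D\ \min_{\bm w\ge0,\ \sum w_i=1}\norm{A\bm w}_1\le-\tau.
\]
On this cube $F_0\le-\tau$, so $\min F\le-\tau$. The minimum is attained because $F_0$ is coercive.

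Now let $F(\x)\le-\tau/2$. From $F_0(\x)<0$ we get $\norm{\x}\le1+\tau$ for the first choice of $F_0$, and $\norm{\x}\le1+\tau\sqrt D=6$ for the second. Summing $F_i(\x)\le-\tau/2$ over $i\ge1$ gives the last claim.
\end{proof}

Fix a deterministic measurable algorithm that makes $q\ge1$ calls to $\Worst_1$ and also receives the value of the reported point. We pad each list to length $N$ by repeating its first point. For a list $\y_1,\dots,\y_N$, let $M_i=\max_jF_i(\y_j)$, and let $J_i$ be the smallest index attaining this maximum. Let $I$ be the piece whose key $\kappa_i=(M_i,-J_i,-i)$ is lexicographically largest. \emph{The maximum over points commutes with the maximum over pieces}, so the oracle answers $(J_I,M_I)$. This is the step that fails for $\Best_1$.

For the analysis we record more than the answer. If $\log N\le D$, we record $(I,J_I,M_I)$ at each call. If $\log N>D$, we record $(I,\ab_I)$, where $\ab_0:=0$. Either record determines the answer. Let $\cH$ be the sequence of all $q$ records.

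\begin{lemma}\label{lem:ind}
Given $\cH$, the vectors $\ab_1,\dots,\ab_r$ are independent.
\end{lemma}
\begin{proof}
We use induction on the calls. Condition on the earlier records, so that the next list is fixed and the $\ab_i$ are independent. Each key $\kappa_i$ is a function of $\ab_i$ alone. The new record has the form $(I,X_I)$, where $X_i$ is a function of $\ab_i$ that determines $\kappa_i$. For bounded measurable functions $\chi,g_0,\dots,g_r$, independence gives
\[
\EE\Big[\one_{I=i}\,\chi(X_i)\prod_jg_j(\ab_j)\Big]=\EE\Big[\chi(X_i)\,\EE[g_i(\ab_i)\mid X_i]\prod_{j\ne i}\Gamma_j(\kappa_i)\Big],
\]
where $\Gamma_j(\kappa)=\EE[g_j(\ab_j)\one_{\kappa_j<\kappa}]$. So, given $I=i$ and $X_i$, the joint law is again a product. Its factors are the law of $\ab_i$ given $X_i$ and, for $j\ne i$, the law of $\ab_j$ given that its key is below the observed key.
\end{proof}

\begin{lemma}\label{lem:energy}
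With $\Lambda=\log(r+1)+\min\{\log N,D\}$, we have
\[
\EE\,\Big\|\EE\Big[\sum_{i=1}^r\ab_i\ \Big|\ \cH\Big]\Big\|^2\le8q\Lambda.
\]
\end{lemma}
\begin{proof}
Let $\sv_i=\EE[\ab_i\mid\cH]$, and stack the vectors $\ab_i$ and $\sv_i$ into $\ab,\sv\in\RR^{rD}$. By Lemma~\ref{lem:ind}, $\EE\dotprod{\sv_i,\sv_j}=\EE\dotprod{\ab_i,\ab_j}=0$ for $i\ne j$. Hence the left-hand side equals $\EE\norm{\sv}^2$. Let $\eb(\cH)=\sv/\norm{\sv}$, with $\eb=0$ if $\sv=0$. Then $\norm{\sv}=\EE[\dotprod{\ab,\eb(\cH)}\mid\cH]$, and so
\begin{equation}\label{eq:jensen}
\EE\norm{\sv}^2\le\EE\dotprod{\ab,\eb(\cH)}^2.
\end{equation}
Extend the algorithm and $\eb(\cdot)$ measurably to all sequences of records, keeping $\norm{\eb}\le1$.

Call $(I,J_I)$ the label of a record of the first kind, and $I$ the label of a record of the second kind. Let $\Sigma$ be the set of all sequences of $q$ labels. For a \emph{fixed} $\sigma\in\Sigma$, run the algorithm while forcing the labels to be $\sigma$. Each record is completed with the true value of the named piece at the named point, or with the true vector of the named piece. Denote the resulting sequence by $\cH_\sigma$. The actual $\cH$ equals $\cH_\sigma$ when $\sigma$ is the actual label sequence.

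A forced run accesses $\ab$ only through at most $q'$ adaptive linear measurements, where $q'=q$ for the first kind and $q'=qD$ for the second. Regard $\dotprod{\ab,\eb(\cH_\sigma)}$ as one more measurement, and orthonormalize the directions as they appear. By rotation invariance, the resulting coordinates of $\ab$ are independent standard normals. Therefore $\dotprod{\ab,\eb(\cH_\sigma)}^2$ is stochastically dominated by $\chi^2_{q'+1}$, and
\[
\EE\exp\Big(\tfrac14\dotprod{\ab,\eb(\cH)}^2\Big)\le\sum_{\sigma\in\Sigma}\EE\exp\Big(\tfrac14\dotprod{\ab,\eb(\cH_\sigma)}^2\Big)\le|\Sigma|\,2^{(q'+1)/2}.
\]
Jensen's inequality and Eq.~\eqref{eq:jensen} give $\EE\norm{\sv}^2\le4\log|\Sigma|+4q'$. We have $|\Sigma|=((r+1)N)^q$ for the first kind and $|\Sigma|=(r+1)^q$ for the second. Since $\log(r+1)\ge1$, both bounds are at most $8q\Lambda$.
\end{proof}

\subsection{Main Theorems and Query Complexities}

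The first theorem is the guarantee for Algorithm~\ref{alg:main}. The second applies to every algorithm that sees only negative samples.

\begin{theorem}\label{thm:up}
Let $f$ be convex, $N\ge2k$ and $\norm{\x_0-\xb}\le R$. Suppose that Eq.~\eqref{eq:target} holds for some $\ell>\inf f$. In regime~\eqref{eq:large} or~\eqref{eq:small}, Algorithm~\ref{alg:main} with $\eta=\rho/(2V)$ and $V=2d/k+6b$ satisfies
\[
\Pr\big(f(\y_T)>\ell\big)\le\frac1T\Big(\frac{4VR^2}{\rho^2}+2^{18}\Big).
\]
\end{theorem}
\begin{proof}
Let $A_t$ be the event that none of $\cE_0,\dots,\cE_{t-1}$ occurs, and let $\Delta_t=\EE[\one_{A_t}\norm{\x_t-\xb}^2]$. Lemma~\ref{lem:step} gives
\[
\Delta_{t+1}\le\Delta_t-\frac{\rho^2}{4V}\big(\Pr(A_t)-2^{18}\Pr(A_t\cap\cE_t)\big).
\]
The events $A_t\cap\cE_t$ are disjoint and $\Delta_0\le R^2$. Summing over $t<T$, we get
\[
T\Pr(A_T)\le\sum_{t<T}\Pr(A_t)\le\frac{4VR^2}{\rho^2}+2^{18}.
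\]
Outside $A_T$ we have $f(\y_T)\le\ell$.
\end{proof}

\begin{theorem}\label{thm:low}
There are absolute constants $c,n_0>0$ such that the following holds for $n_0\le n\le d$ and $N\ge k\ge1$. Suppose that a randomized algorithm makes at most $T$ calls to $\Worst_k$, on arbitrary lists, and also receives the exact values of the reported points. If it returns an $\varepsilon$-suboptimal point with probability at least $2/3$ on every $f$ satisfying Assumption~\ref{ass:lip}, then
\begin{equation}\label{eq:low1}
T\ge\frac{c\,nd}{k\,(\log n+\min\{\log N,d\})}.
\end{equation}
If it does so on every $f$ satisfying Assumptions~\ref{ass:lip} and~\ref{ass:pl}, for some $m\ge n$, then
\begin{equation}\label{eq:low2}
T\ge\frac{c\,n^2}{k\,(\log n+\min\{\log N,n\})}.
\end{equation}
\end{theorem}
\begin{proof}
Put $r=\lfloor n/2304\rfloor$. For Eq.~\eqref{eq:low1}, take $D=d$ and the first choice in Eq.~\eqref{eq:F0}. For Eq.~\eqref{eq:low2}, take $D=100r$ and the second choice, and ignore the other $d-D$ coordinates. In the latter case $F$ has $r+2D\le n$ affine pieces. Define
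\[
f(\x)=\frac{GR}{12}\,F\Big(\frac{6(\x-\x_0)}R\Big).
\]
On the event of Lemma~\ref{lem:inst}, $f$ satisfies the required assumptions. An error $\varepsilon$ for $f$ corresponds to an error $12/\sqrt n\le\tau/2$ for $F$. So we may work with $F$.

A call to $\Worst_k$ is simulated by $k$ calls to $\Worst_1$, each deleting the point just reported. Run the algorithm ten times, evaluate the ten outputs, and keep the best one, $\hat\x$. This takes at most $q=10(kT+1)$ calls. If $n_0$ is large, then $\hat\x$ satisfies both conclusions of Lemma~\ref{lem:inst} with probability at least $1-10^{-4}$. By averaging, we can fix the random seed so that this remains true over the choice of the $\ab_i$.

Let $\bm S=\sum_{i=1}^r\ab_i$, so that $\EE\norm{\bm S}^2=rD$. Put $\vb=-\hat\x/6$ if $\norm{\hat\x}\le6$, and $\vb=0$ otherwise. On success, $\dotprod{\bm S,\vb}\ge\sqrt{rD}/24$. On failure, $\dotprod{\bm S,\vb}\ge-\norm{\bm S}$. The Cauchy--Schwarz inequality gives
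\[
\EE\dotprod{\bm S,\vb}\ge\Big(\frac{1-10^{-4}}{24}-10^{-2}\Big)\sqrt{rD}\ge\frac{\sqrt{rD}}{32}.
\]
On the other hand, $\vb$ is a function of $\cH$ with $\norm{\vb}\le1$. By Lemma~\ref{lem:energy},
\[
\EE\dotprod{\bm S,\vb}\le\EE\norm{\EE[\bm S\mid\cH]}\le\sqrt{8q\Lambda}.
\]
Hence $10(kT+1)\ge2^{-13}rD/\Lambda$. Since $rD/\Lambda\ge r/2$, the additive $1$ is absorbed when $n_0$ is large. Both bounds follow.
\end{proof}

We now derive the query complexities. The first corollary settles the power of negative samples on Lipschitz convex functions.

\begin{corollary}\label{cor:lip}
Under Assumption~\ref{ass:lip} and $N\ge2k$, either mode of Algorithm~\ref{alg:main} finds an $\varepsilon$-suboptimal point with probability at least $2/3$ in
\[
\cO\Big(n+\frac{nd}{k\log(N/k)}\Big)
\]
calls. For $n_0\le n\le\min\{d,N\}$, the optimal query complexity with $\Worst_1$ is $\Theta(n+nd/\log N)$, with or without values.
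\end{corollary}
\begin{proof}
Take $\xb=\x^*$, $\ell=f(\x^*)+\varepsilon$, $h=\max\{\sqrt{2d},768\sqrt b\}$ and $\alpha=\varepsilon/(2Gh)$. Lemma~\ref{lem:width} gives Eq.~\eqref{eq:target}. We are in regime~\eqref{eq:small} with $\rho=\varepsilon\sqrt b/(512G)$, so Theorem~\ref{thm:up} and Eq.~\eqref{eq:b} give the upper bound. The lower bound is Eq.~\eqref{eq:low1}, because $\log n\le\min\{\log N,d\}$.
\end{proof}

The second corollary separates the two kinds of samples.

\begin{corollary}\label{cor:pl}
Let Assumptions~\ref{ass:lip} and~\ref{ass:pl} hold, let $N\ge2k$, and put $d'=\min\{d,\lceil32n\log(100m)\rceil\}$. An $\varepsilon$-suboptimal point can be found with probability at least $2/3$ using
\begin{align}
Q^+&=\cO\Big(1+\frac{n\log(2m)}{\log(N/k)}+\frac{nd'\log(2m)}{k\log^2(N/k)}\Big)&&\text{calls to }\Best_k,\text{ or}\label{eq:Qp}\\
Q^-&=\cO\Big(n+\frac{nd'}{k\log(N/k)}\Big)&&\text{calls to }\Worst_k.\label{eq:Qm}
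\end{align}
In particular, let $k=1$, $n_0\le n\le d$ and $n\le m\le\mathrm{poly}(n)$. Up to powers of $\log n$, the optimal query complexities are
\[
\widetilde\cO\Big(1+\frac{n^2}{\log^2N}\Big)\ \text{ with }\Best_1,\qquad\widetilde\Theta\Big(n+\frac{n^2}{\log N}\Big)\ \text{ with }\Worst_1.
\]
\end{corollary}
\begin{proof}
If $d'<d$, we run Algorithm~\ref{alg:main} from the origin on the function $\tilde f$ of Lemma~\ref{lem:jl}. Otherwise we put $\tilde f(\y)=f(\x_0+\y)$. With probability at least $0.92$, the function $\tilde f$ on $\RR^{d'}$ has $m$ pieces of slope at most $2G$, and some $\xb$ satisfies $\norm{\xb}\le2R$ and $\tilde f(\xb)\le f(\x^*)+\varepsilon/2$. Let $\ell=f(\x^*)+\varepsilon$ and $W=\sqrt{2\log(2m)}$.

In the positive mode, take $h=2$ and $\alpha=\varepsilon/(4G(W+2))$. Lemma~\ref{lem:width} gives Eq.~\eqref{eq:target}, and regime~\eqref{eq:large} has $R^2/\rho^2=\cO(n\log(2m)/b^2)$.

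In the negative mode, take $h=\max\{W,768\sqrt b\}$ and $\alpha=\varepsilon/(8Gh)$. Again Eq.~\eqref{eq:target} holds, and regime~\eqref{eq:small} has $R^2/\rho^2=\cO(n/b)$.

In both cases, apply Theorem~\ref{thm:up} with radius $2R$ and $V=2d'/k+6b$, and choose $T$ to make its failure probability at most $1/4$. The total failure probability is below $1/3$. This proves Eqs.~\eqref{eq:Qp} and~\eqref{eq:Qm}. The last statement follows from these bounds and Eq.~\eqref{eq:low2}.
\end{proof}

\begin{remark}
The comparison is cleanest for $d=m=n$, $k=1$ and $n\le N\le e^n$. Negative samples then need $\Theta(n^2/\log N)$ calls, while positive samples need $\cO(n^2\log n/\log^2N)$. The ratio is $\Omega(\log N/\log n)$. At $N=e^n$, it is $\Theta(n)$ calls against $\cO(\log n)$, and no larger population brings negative samples below $\Omega(n)$.
\end{remark}

\subsection{Discussion}

\paragraph{When are the two signs alike?}
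For a small radius, $h$ is much larger than $z$ and the two lines of Eq.~\eqref{eq:dir} nearly agree. Suppose that $f$ is $L$-smooth and $\mu$-strongly convex. Take $\xb=\x^*$, $\ell=f(\x^*)+\mu R^2/8$, $h$ as in Corollary~\ref{cor:lip}, and $\alpha h=\frac R4\sqrt{\mu/L}$. Eq.~\eqref{eq:target} holds because $\Pr(\norm{\ub}\le2h)\ge\Phi(h)$. By Theorem~\ref{thm:up}, either mode halves the distance bound $R$ with probability $2/3$ in $\cO(\frac L\mu(1+\frac d{kb}))$ calls. For $k=N/4\le d$ this is $\cO(dL/\mu)$ points per halving, in line with the symmetric picture of \citet{ye2025}.

\paragraph{Why log weights?}
Lemma~\ref{lem:dir} extends to all monotone weights, of either sign. Let $Z_{(1)}\le\dots\le Z_{(N)}$ be the order statistics of $N$ standard normals.

\begin{proposition}\label{prop:w}
Let $f$ be convex, let Eq.~\eqref{eq:target} hold with $\ell>\inf f$, and let $w_1\ge\dots\ge w_N$. Let $\pi$ be the probability that some sample of iteration $t$ has value at most $\ell$. Then
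\begin{align*}
\EE\Big\langle\sum_iw_i\ub_{(i)},\,\xb-\x_t\Big\rangle\ge{}&\alpha h\sum_iw_i\,\EE[-Z_{(i)}]+\alpha\sum_iw_i\,\EE[Z_{(i)}^2-1]\\
&-(w_1-w_N)\,N\sqrt\pi\,\Big(\norm{\xb-\x_t}+\alpha\sqrt{2+h^2}\Big).
\end{align*}
\end{proposition}
\begin{proof}
For constant weights all three sums have mean zero. By summation by parts, it thus suffices to treat $w_i=\one_{i\le k}$ with $k<N$. Put $Z_i=\Phi^{-1}(U_i)$ with $U_i$ as in Lemma~\ref{lem:law}, so that $z=-Z_{(k+1)}$. We have $\EE[Z^2-hZ-1\mid Z<-z]=\lambda(h+z)$. Lemma~\ref{lem:dir} therefore gives
\[
\EE\Big[\one_{\cE_t^c}\sum_{i\le k}\dotprod{\ub_{(i)},\xb-\x_t}\Big]\ge\alpha\,\EE\Big[\one_{\cE_t^c}\sum_{i\le k}\big(Z_{(i)}^2-hZ_{(i)}-1\big)\Big].
\]
The two sums have $L^2$ norms at most $N\norm{\xb-\x_t}$ and $N\sqrt{2+h^2}$, and $\Pr(\cE_t)\le\pi$. The Cauchy--Schwarz inequality bounds the cost of removing the indicators.
\end{proof}

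The first term consists of normal scores and dominates for a small radius. The second term is invisible to a linear model. Since $\EE Z_{(i)}^2\sim2\log(N/i)$ as $N/i\to\infty$, it credits the best samples with log weights. It is symmetric in the two ends of the ranking, so adding mirrored negative weights doubles the first term and cancels the second. This suggests a reason for positive log weights that is different from approximating normal scores: they match the guaranteed progress at a large radius.

\paragraph{What is not proved.}
The separation concerns oracle calls, not the number of points inspected, and it grows only when $\log N/\log n$ does. We do not claim that the exponent $2$ of $\log N$ in Eq.~\eqref{eq:Qp} is optimal, because Lemma~\ref{lem:ind} has no evident analogue for $\Best_k$. We also leave open whether positive samples beat negative ones on all Lipschitz convex functions when $N\le e^d$.

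\section{Conclusion}

Positive and negative samples are not interchangeable on convex functions. The worst of $N$ points saves a factor of about $\log N$ over a comparison, and no algorithm can get more from it in the worst case. On piecewise linear functions the best of $N$ points saves a factor of about $\log^2N$, using only Gaussian sampling and a fixed step size. A matching lower bound for positive samples is the natural next problem.

\appendix

\section{Probability Tools}

\begin{lemma}[\citealp{ehrhard1983}]\label{lem:ehr}
For convex sets $A,B\subset\RR^d$ with Gaussian measures in $(0,1)$, and for $\theta\in[0,1]$,
\[
\Phi^{-1}\big(\gamma((1-\theta)A+\theta B)\big)\ge(1-\theta)\,\Phi^{-1}(\gamma(A))+\theta\,\Phi^{-1}(\gamma(B)).
\]
\end{lemma}

\begin{lemma}[Gaussian isoperimetry and concentration; see \citealp{ledoux2001}]\label{lem:conc}
Let $g$ be $1$-Lipschitz, let $\ub$ be a standard Gaussian vector, and let $h\ge0$. Then $g(\ub)-\EE g(\ub)$ exceeds $h$ with probability at most $e^{-h^2/2}$, and so does its negative. If $\Pr(g(\ub)\le W)\ge\frac12$, then $\Pr(g(\ub)\le W+h)\ge\Phi(h)$.
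\end{lemma}

\begin{lemma}[\citealp{gordon1985}]\label{lem:gordon}
If $A$ is a $D\times r$ matrix of independent standard normals, then
\[
\EE\min_{\norm{\bm w}=1}\norm{A\bm w}_1\ge D\,\EE|Z|-\sqrt{Dr},
\]
where $Z$ is standard normal and $\EE|Z|>0.79$.
\end{lemma}

\begin{lemma}\label{lem:cond}
If $B\subset\RR^d$ has $\gamma(B)=p>0$, then
\[
\norm{\EE[\ub\mid B]}^2\le2\log\frac1p\qquad\text{and}\qquad\EE[\norm{\ub}^2\mid B]\le2d+4\log\frac1p.
\]
\end{lemma}
\begin{proof}
Jensen's inequality gives $\EE[g(\ub)\mid B]\le\log\EE e^{g(\ub)}+\log\frac1p$. For the first bound take $g(\ub)=\dotprod{\vb,\ub}$ with $\vb=\EE[\ub\mid B]$, so that $\log\EE e^{g}=\norm{\vb}^2/2$. For the second take $g(\ub)=\norm{\ub}^2/4$, so that $\EE e^g=2^{d/2}$.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}\label{lem:width}
Let $f$ be $G$-Lipschitz. For all $\x$, $\alpha>0$ and $h\ge0$,
\[
\Pr\big(f(\x+\alpha\ub)\le f(\x)+G\alpha(W+h)\big)\ge\Phi(h)
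\]
holds with $W=\sqrt{2d}$. Under Assumption~\ref{ass:pl} it also holds with $W=\sqrt{2\log(2m)}$.
\end{lemma}
\begin{proof}
The function $g(\ub)=(f(\x+\alpha\ub)-f(\x))/(G\alpha)$ is $1$-Lipschitz. It is at most $\norm{\ub}$, and under Assumption~\ref{ass:pl} it is at most $\max_i\dotprod{\ab_i,\ub}/G$. Markov's inequality in the first case, and a union bound in the second, give $\Pr(g>W)\le\frac12$. Now apply Lemma~\ref{lem:conc}.
\end{proof}

The last lemma is the usual preservation of margins under random projection \citep{arriaga2006}.

\begin{lemma}\label{lem:jl}
Let Assumptions~\ref{ass:lip} and~\ref{ass:pl} hold and let $d'\ge32n\log(100m)$. Let $P$ be a $d'\times d$ matrix with independent $\cN(0,1/d')$ entries. Define $\tilde f(\y)=f(\x_0+P^\top\y)$ and $\xb=P(\x^*-\x_0)$. With probability at least $0.92$, the pieces of $\tilde f$ have slopes of norm at most $2G$, $\norm{\xb}\le2R$, and $\tilde f(\xb)\le f(\x^*)+\varepsilon/2$.
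\end{lemma}
\begin{proof}
Let $\theta=1/(2\sqrt n)$ and $\vb=(\x^*-\x_0)/R$. By the $\chi^2$ tail bound, $P$ preserves the squared norm of a fixed vector within a factor $1\pm\theta$, except with probability $2e^{-d'\theta^2/8}\le1/(50m)$. So, with probability at least $0.92$, it does so for all $3m+1$ vectors $\vb$, $\ab_i/G$ and $\ab_i/G\pm\vb$. The slopes of $\tilde f$ are $P\ab_i$, so the two norm bounds follow. Polarization gives $|\dotprod{P\ab_i,P\vb}-\dotprod{\ab_i,\vb}|\le G\theta$. Hence $\tilde f(\xb)\le f(\x^*)+GR\theta=f(\x^*)+\varepsilon/2$.
\end{proof}

\end{document}
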